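\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\aeff}{\alpha_{\mathrm{eff}}}
\newcommand{\lbot}{\lambda_{\mathrm{ess}}}

\title{Effective privacy of diffusion processes under LDP: sharp composition and a spectral phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
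\noindent
A nondegenerate scalar diffusion with Lipschitz coefficients and bounded drift is observed at discrete dates. Each of the $n$ pairs of consecutive values is published through an $\alpha_j$-locally private channel. Amorino, Gloter and Halconruy proved that the whole record protects any given pair at level $\sum_j\alpha_j$, and suggested that this could be improved, notably under ergodicity. We determine the best level valid for all mechanisms when the protected values lie in a compact interval of intrinsic length $D$. On a fixed horizon $T$ and away from the initial date, an explicit convex program gives this level, for arbitrary dates and privacy parameters, up to $O(1+(\sum_j\alpha_j)^{1/2})$. For regular dates and a common parameter $\alpha\le1$, the level at interior dates is equivalent to $D\sqrt{2n\alpha/T}\log(n\alpha)$ as $n\alpha\to\infty$. For a stationary ergodic diffusion with Lipschitz Lamperti drift, observed with a fixed step $\Delta$, a phase transition occurs at the bottom $\lbot$ of the essential spectrum. If $\alpha<\Delta\lbot$, the level stays bounded as $n\to\infty$. If $\alpha>\Delta\lbot$, it diverges, and the upper limit of its ratio to $\log n$ is $2D\sqrt{2\alpha/\Delta}$, whatever the drift.
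\end{abstract}

\tableofcontents

\section{Introduction}

When the same person is monitored over time, a measurement can be inferred from the neighbouring ones. The privacy level of a single release therefore says little about how well this measurement is protected once all the releases are public.

Amorino, Gloter and Halconruy \cite{AGH} meet this difficulty in their study of drift estimation under local differential privacy (LDP). In their model, each individual follows a diffusion
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t ,
\]
and the pair $(X_{t_{j-1}},X_{t_j})$ goes through an $\alpha_j$-private channel, for $j=1,\dots,n$. They call \emph{effective privacy} the protection left to one pair when all $n$ outputs are seen, and they bound it by $\aeff:=\sum_j\alpha_j$ \cite[Section 2.2.3]{AGH}. This bound dictates their choice of the $\alpha_j$, and hence the rate of their estimator. Its proof makes no use of the dynamics. In Sections 3.4 and 4 they suggest that decorrelation in time should give a better one, in particular for an ergodic diffusion observed with a fixed step. The purpose of this paper is to find how far the bound can be improved.

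Guarantees of this kind belong to Pufferfish, or inferential, privacy \cite{KM,GK}. For componentwise channels, a bound under weak dependence is given in \cite[Section 4.1]{AG}. For finite Markov chains, Cao et al.\ \cite{Cao} split the leakage into a backward and a forward part, control them recursively, and observe that they may or may not remain bounded; see also \cite{SC,Orbit} for Markov data. R\'enyi-type bounds for particular additive mechanisms are known under Gaussian process priors \cite{MC} and under Langevin dynamics with a strongly convex potential \cite{PBTB}. Square-root composition laws are familiar for approximate privacy \cite{KOV}, whereas the guarantees studied here are pure. We know of no earlier matching upper and lower bounds for the effective privacy of a diffusion.

If the values to be protected range over the whole line, the bound $\aeff$ is attained, even under ergodicity (Section \ref{s:formulation}). We therefore let them range over a compact interval $I$, in the spirit of distance-based privacy \cite{ABCP}, and set $D=\int_I dx/\sigma(x)$. As in \cite{AGH}, we seek a guarantee that holds for every mechanism with the given parameters. There are three main results.

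\begin{itemize}
\item For Brownian motion, with arbitrary dates and parameters, the worst leakage about the starting point lies between $\cB-7\sqrt{\cB}$ and $\cB$, where $\cB$ is the value of an explicit convex program (Theorem \ref{th:BM}).
\item Under the conditions that \cite{AGH} imposes on $b$ and $\sigma$, on a fixed horizon and away from the initial date, the same program gives the effective privacy up to $O(1+\sqrt{\aeff})$ (Theorem \ref{th:fixed}). For regular dates and a common parameter $\alpha\le 1$, the bound $n\alpha$ is replaced at interior dates by
\[
D\sqrt{2n\alpha/T}\,\log(n\alpha)+O(\sqrt{n\alpha}),\qquad n\alpha\to\infty,
\]
and binary channels attain this value.
\item In the stationary ergodic case with fixed step $\Delta$, and under one more smoothness condition, the outcome depends on the bottom $\lbot$ of the essential spectrum (Theorem \ref{th:ergodic}). For $\alpha<\Delta\lbot$ the effective privacy is bounded in $n$. For $\alpha>\Delta\lbot$ it diverges, and its ratio to $\log n$ has upper limit $2D\sqrt{2\alpha/\Delta}$. Since the drift is bounded, $\lbot$ is finite, so the second regime occurs in every such model.
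\end{itemize}

The closest mathematical precedent comes from Lagrangian mechanics. Khanin, Khmelev and Sobolevskii \cite{KKS} proved that a bounded time-dependent potential can accelerate a minimizer of the classical action to a speed of order $\log T$, and no more; their upper and lower constants differ. Our logarithms have the same origin. The logarithmic speed profile and the use of geometric time scales in the proof of Theorem \ref{th:ergodic} are taken from their work. Our problem concerns expectations over diffusion paths, and we obtain sharp constants through two further tools. One is a convex duality for the Brownian case. The other is a construction of leaking channels that applies to general Markov chains (Proposition \ref{p:construction}).

Section \ref{s:framework} describes the model, Section \ref{s:results} states the results, and Section \ref{s:conclusion} discusses their scope. The tools are stated in Appendix \ref{a:tools}. The main results are proved in Appendix \ref{a:main} and the tools in Appendix \ref{a:prelim}.

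\section{Mathematical framework}\label{s:framework}

\subsection{Setting and assumptions}

Individuals are independent and privatized separately, so we consider only one. The drift parameter of \cite{AGH} is fixed and omitted. The initial law of $X$ is arbitrary, and the dates are $0=t_0<\dots<t_n=T$. The first two assumptions are those of \cite{AGH}.

\begin{ass}\label{A1}
The drift $b$ is bounded, and $b$ and $\sigma$ are Lipschitz.
\end{ass}
\begin{ass}\label{A2}
We have $\inf_x\sigma(x)>0$.
\end{ass}

The Lamperti map $H(x)=\int_0^x dr/\sigma(r)$ is a bijection of $\R$. The process $Y=H(X)$ satisfies
\[
dY_t=\beta(Y_t)\,dt+dW_t,\qquad \beta=\Big(\frac b\sigma-\frac{\sigma'}2\Big)\circ H^{-1},\qquad \bar\beta:=\|\beta\|_\infty<\infty .
\]
Its transition density $p_t(x,y)$ is positive, bounded and continuous for each $t>0$ \cite{Aronson}. All conditional laws are defined through this density. Put $U(y)=\int_0^y\beta$ and $\cL=\frac12\partial^2+\beta\partial$. The last assumption is used only in the ergodic case.

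\begin{ass}\label{A3}
The function $\beta$ is Lipschitz, $\int e^{2U}<\infty$, and $Y_0$ has the invariant law $\pi(dy)\propto e^{2U(y)}dy$.
\end{ass}

The Lipschitz condition holds if $\sigma$ is constant, or more generally if $\sigma$ is $C^2$ and $\sigma\sigma''$ is bounded. Under Assumption \ref{A3}, $\lbot$ denotes the infimum of the essential spectrum of the self-adjoint operator $-\cL$ on $L^2(\pi)$.

\subsection{Problem formulation}\label{s:formulation}

Fix $\alpha_1,\dots,\alpha_n>0$. A mechanism draws $Z_l$, in a standard Borel space, from a kernel $Q_l(\cdot\mid X_{t_{l-1}},X_{t_l},Z_1,\dots,Z_{l-1})$ that satisfies
\[
Q_l(\cdot\mid x,y,z_{<l})\le e^{\alpha_l}\,Q_l(\cdot\mid x',y',z_{<l})\qquad\text{for all }x,y,x',y',z_{<l}.
\]
This includes the non-interactive mechanisms of \cite{AGH}. For an interval $I$ with nonempty interior, the \emph{effective privacy} of the $j$-th pair is
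\[
\varepsilon_j(I):=\sup\ \log\frac{\P\big((Z_1,\dots,Z_n)\in\mathbf A\mid X_{t_{j-1}}=x_-,\,X_{t_j}=x_+\big)}{\P\big((Z_1,\dots,Z_n)\in\mathbf A\mid X_{t_{j-1}}=x'_-,\,X_{t_j}=x'_+\big)} .
\]
The supremum is over mechanisms, events $\mathbf A$ of positive probability, and $x_\pm,x'_\pm\in I$. The bound of \cite{AGH} reads $\varepsilon_j(\R)\le\aeff$.

It is convenient to treat the past and the future separately. Let $(Y_0,\dots,Y_m)$ be a Markov chain, with law $\P_x$ when $Y_0=x$. Let $a_1,\dots,a_m>0$ and $A_k=a_1+\dots+a_k$. For Borel functions $V_l:\R^2\to[0,a_l]$, write
\begin{equation}\label{eq:Lambda}
S_k=\sum_{l=1}^kV_l(Y_{l-1},Y_l),\qquad u(x)=\E_x[e^{S_m}],\qquad \Lambda(x,x'):=\sup_{V_1,\dots,V_m}\log\frac{u(x)}{u(x')}\ \ge0 .
\end{equation}
We also write $u_l(y)=\E[e^{S_m-S_l}\mid Y_l=y]$.

Let $\Lambda_j^+$ be the supremum of $\Lambda(x,x')$ over $x,x'\in H(I)$ for the forward chain $(Y_{t_j},\dots,Y_{t_n})$ with parameters $\alpha_{j+1},\dots,\alpha_n$. Define $\Lambda_j^-$ likewise for the backward chain $(Y_{t_{j-1}},\dots,Y_{t_0})$ with parameters $\alpha_{j-1},\dots,\alpha_1$. The following identity is the analogue of the decomposition in \cite{Cao}.

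\begin{lemma}\label{l:reduction}
We have $\varepsilon_j(I)=\Lambda_j^-+\alpha_j+\Lambda_j^+$. The value is unchanged if only non-interactive mechanisms with binary outputs are allowed.
\end{lemma}

\begin{proof}
We work with $Y$, since $H$ is a bijection. Fix a mechanism and two conditioning pairs. Let $\mathsf m_l$ be the sum of the two conditional laws of $(Y_{t_{l-1}},Y_{t_l})$. Let $q_l$ be a jointly measurable density of $Q_l$ with respect to $Q_l(\cdot\mid0,0,z_{<l})$. By Fubini's theorem, for almost every output sequence $z$, the function $\log q_l(z_l\mid\cdot,\cdot,z_{<l})$ has $\mathsf m_l$-essential oscillation at most $\alpha_l$. The likelihood of $z$ given the path is thus $c(z)\exp\sum_lV_l(Y_{t_{l-1}},Y_{t_l})$, with $0\le V_l\le\alpha_l$. Given the $j$-th pair, the past and the future are independent. So the ratio of the two conditional densities of $z$ is at most $\exp(\Lambda_j^-+\alpha_j+\Lambda_j^+)$.

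Conversely, given $V_l$, let $Z_l=1$ with probability $e^{V_l}/(1+e^{\alpha_l})$ and $Z_l=0$ otherwise. Both probabilities lie between $1/(1+e^{\alpha_l})$ and $e^{\alpha_l}/(1+e^{\alpha_l})$, so this channel is $\alpha_l$-private. Take $\mathbf A=\{(1,\dots,1)\}$. Since $\Lambda\ge0$ and $\Lambda(x,x)=0$, the two pairs may be taken distinct, and we let $V_j$ equal $\alpha_j$ at the first and $0$ at the second.
\end{proof}

Take $V_l(y,y')=\alpha_l\mathbf 1_{y>0}$, and let $x\to+\infty$ and $x'\to-\infty$ in \eqref{eq:Lambda}. As the drift is bounded, Lemma \ref{l:reduction} gives $\varepsilon_1(\R)=\aeff$. From now on, $I$ is compact and $D$ is the length of $H(I)$.

\section{Main results}\label{s:results}

\subsection{Composition on a fixed horizon}

Let $0=s_0<s_1<\dots<s_m$ and $s_{m+1}=\infty$. Put $\delta_l=1/s_{l-1}-1/s_l$ for $2\le l\le m+1$. We define
\begin{equation}\label{eq:B}
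\cB(D;s,a):=\inf_{1=G_1\ge G_2\ge\dots\ge G_{m+1}>0}\ \bigg\{\sum_{l=1}^ma_lG_l+\frac{D^2}2\sum_{l=2}^{m+1}\delta_l\Big(\frac1{G_l}-1\Big)\bigg\},
\end{equation}
with $\cB=0$ if $m=0$. The first sum discounts the privacy parameters, and the second is the price of the discount. The choice $G\equiv1$ gives the usual composition bound $\cB\le A_m$. Note also that $\cB$ is nondecreasing in $D$.

\begin{thm}[Brownian motion]\label{th:BM}
Let $(Y_l)$ be a standard Brownian motion sampled at the dates $(s_l)$, and let $|x-x'|=D>0$. For all dates and parameters, with $\cB=\cB(D;s,a)$,
\[
\cB-7\sqrt{\cB}\ \le\ \Lambda(x,x')\ \le\ \cB .
\]
\end{thm}

For a general diffusion we use this program on each side of the $j$-th pair:
\[
\cB_j^+=\cB\big(D;(t_{j+l}-t_j)_{l},(\alpha_{j+l})_{l}\big),\qquad
\cB_j^-=\cB\big(D;(t_{j-1}-t_{j-1-l})_{l},(\alpha_{j-l})_{l}\big).
\]
Here $1\le l\le n-j$ in the first expression and $1\le l\le j-1$ in the second.

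\begin{thm}[Fixed horizon]\label{th:fixed}
Suppose that Assumptions \ref{A1}--\ref{A2} hold, and fix $0<t_*<T$. There is a constant $C$, depending only on $\bar\beta$, $H(I)$, $t_*$, $T$ and the law of $Y_0$, such that
\[
\big|\varepsilon_j(I)-(\cB_j^-+\alpha_j+\cB_j^+)\big|\le C\big(1+\sqrt{\aeff}\big)
\]
for all $n$, all dates, all parameters and all $j$ with $t_{j-1}\ge t_*$.
\end{thm}

The drift and the initial law thus affect only the remainder.

\subsection{Particular case: regular dates and equal parameters}

Let $\Phi(r)=r\log(e/r)$ for $0<r\le1$, and $\Phi(r)=1$ for $r\ge1$.

\begin{cor}\label{c:equal}
\begin{itemize}
\item[(i)] If $s_l=l\Delta$ and $a_l=\alpha$ for $1\le l\le m$, then
\[
0\le\cB(D;s,a)-m\alpha\,\Phi\bigg(\frac Dm\sqrt{\frac2{\alpha\Delta}}\bigg)\le\alpha .
\]
\item[(ii)] Suppose that Assumptions \ref{A1}--\ref{A2} hold, $T$ and $t_*>0$ are fixed, $t_l=lT/n$ and $\alpha_l=\alpha\le1$. Uniformly over $n\alpha\ge2$ and $t_*\le t_{j-1}<t_j\le T-t_*$,
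\[
\varepsilon_j(I)=D\sqrt{\frac{2n\alpha}T}\,\log(n\alpha)+O(\sqrt{n\alpha}).
\]
\end{itemize}
\end{cor}

\subsection{The ergodic case}

We now take $t_l=l\Delta$ and $\alpha_l=\alpha$, with $\Delta$ and $\alpha$ fixed, and let $n\to\infty$. Write $\bar\varepsilon_n=\max_{j\le n}\varepsilon_j(I)$.

\begin{thm}[Phase transition]\label{th:ergodic}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Then $\lbot\le\bar\beta^2/2$, and the following statements hold.
\begin{itemize}
\item[(i)] For each $\alpha_0<\Delta\lbot$ there is $C$ such that $\alpha\le\bar\varepsilon_n\le C\alpha$ for all $n$ and all $0<\alpha\le\alpha_0$.
\item[(ii)] If $\alpha>\Delta\lbot$, then $\bar\varepsilon_n\to\infty$ and
\[
\limsup_{n\to\infty}\frac{\bar\varepsilon_n}{\log n}=2D\sqrt{\frac{2\alpha}\Delta}.
\]
\item[(iii)] If $\beta$ has limits $\beta_\pm$ at $\pm\infty$, then $\lbot=\frac12\min(\beta_-^2,\beta_+^2)$, and the upper limit in (ii) is a limit.
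\end{itemize}
\end{thm}

The coefficient of $\log n$ does not depend on the drift, and it does not vanish as $\alpha$ decreases to a positive threshold. Once the threshold is crossed, mean reversion has no effect on this coefficient.

For example, let $dX_t=-\theta\tanh(X_t)\,dt+dW_t$ be stationary, with $\theta>0$. The effective privacy is bounded if $\alpha<\theta^2\Delta/2$. It is equivalent to $2|I|\sqrt{2\alpha/\Delta}\log n$ if $\alpha>\theta^2\Delta/2$. Whether a given $\alpha$ guarantees lasting protection thus depends on the parameter that one wishes to estimate.

\subsection{Consequences for the convergence rate}

When privacy dominates, the estimator of \cite{AGH} based on $N$ individuals has a rate proportional to $\sqrt N\alpha$. Their bound allows $n\alpha=\varepsilon$ for a target effective level $\varepsilon$. Corollary \ref{c:equal} shows how much a better composition bound can add, at interior dates and for $\alpha\le1$.

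If $\varepsilon$ must stay bounded, their sufficient condition $n\alpha=O(1)$ is also necessary, even for a compact $I$. If $\varepsilon\to\infty$, the largest admissible value satisfies
\[
n\alpha\sim\frac{T\varepsilon^2}{8D^2\log^2\varepsilon}.
\]
So $\alpha$ can be multiplied by a factor of order $\varepsilon/\log^2\varepsilon$, and by no more. In the ergodic setting with $\lbot>0$, Theorem \ref{th:ergodic}(i) allows $\alpha$ to be of order $\varepsilon$ for small $\varepsilon$, in place of $\varepsilon/n$.

\section{Concluding remarks}\label{s:conclusion}

The table lists what replaces the bound $n\alpha$, under the assumptions of Corollary \ref{c:equal}(ii) for the first row and of Theorem \ref{th:ergodic} for the others.

\begin{center}
\begin{tabular}{|l|l|}
\hline
\textit{Regime}&\textit{Effective privacy on a compact interval}\\
\hline
Fixed horizon, $n\alpha\to\infty$&equivalent to $D\sqrt{2n\alpha/T}\,\log(n\alpha)$\\
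Ergodic, $\alpha<\Delta\lbot$&bounded in $n$, and of order $\alpha$ as $\alpha\to0$\\
Ergodic, $\alpha>\Delta\lbot$&$2D\sqrt{2\alpha/\Delta}\,\log n$, in the sense of the upper limit\\
\hline
\end{tabular}
\end{center}

Like the bound that they sharpen, these values are worst cases over mechanisms and outputs. A particular mechanism, such as the Laplace mechanism of \cite{AGH}, may leak less, and so may a typical output. We do not treat the critical case $\alpha=\Delta\lbot$. We also leave open whether Theorem \ref{th:ergodic} holds without the Lipschitz condition on $\beta$.

\appendix
\section{Preliminary results}\label{a:tools}

\subsection{A construction of leaking channels}

All our lower bounds come from the next proposition. It replaces the search for a channel by the search for a change of measure.

\begin{prop}\label{p:construction}
In the setting of \eqref{eq:Lambda}, let the chain be Markov with respect to a filtration $(\mathcal F_l)$. Let $x\ne x'$, and assume that for $1\le l<m$ the laws of $Y_l$ under $\P_x$ and $\P_{x'}$ are equivalent. Let $\tilde\P\ll\P_x$ be a probability with density $L_l$ on $\mathcal F_l$. Let $h_l>0$ be functions with $\E_{x'}[h_l(Y_l)]\le1$, and let $\Lambda_0\in\R$. Suppose that, with $\tilde\P$-probability at least $1/2$,
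\begin{equation}\label{eq:cond}
L_l\le\frac{e^{A_l-\Lambda_0}}{(1+A_l)^4}\,h_l(Y_l)\quad\text{for all }1\le l<m,\qquad\text{and}\qquad L_m\le e^{A_m-\Lambda_0}.
\end{equation}
Then $\Lambda(x,x')\ge\Lambda_0-4$.
\end{prop}

\subsection{Technical results}

For $d=(d_2,\dots,d_{m+1})\in\R^m$ and $1\le k\le m+1$, with $A_{m+1}=A_m$, set
\[
E_k(d)=\sum_{l=2}^k\frac{d_l^2}{2\delta_l},\qquad F_k(d)=A_k-E_k(d)+\sum_{l=k+1}^{m+1}\Big(Dd_l+\frac{D^2\delta_l}2\Big).
\]

\begin{lemma}\label{l:minimax}
We have $\cB(D;s,a)=\max_d\min_{1\le k\le m+1}F_k(d)$.
\end{lemma}

We often use the following consequence of Jensen's inequality, for probabilities $\P,\Q$ and $c>0$:
\begin{equation}\label{eq:tilt}
\Q\le e^A\,\P\quad\Longrightarrow\quad c\,\E_\Q[\zeta^2]\le A+\log\E_\P[e^{c\zeta^2}].
\end{equation}

\begin{lemma}\label{l:change}
Suppose that $\log\E[e^{r\Gamma}]\le K(1+r^2)$ for all $r\in\R$, and let $d\P'=e^\Gamma d\P/\E[e^\Gamma]$. If $0\le S\le A$, then $|\log\E'[e^S]-\log\E[e^S]|\le(1+4K)(1+\sqrt A)$.
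\end{lemma}

\begin{lemma}\label{l:bridge}
There is a universal $c_*>0$ with the following property. If $\fb$ is a Brownian bridge from $0$ to $0$ on $[0,t]$ and $\varphi$ is predictable with $|\varphi|\le1$, then $\E\exp\big(c_*t^{-1}(\int_0^t\varphi\,d\fb)^2\big)\le2$.
\end{lemma}

The last two lemmas are stated under Assumptions \ref{A1}--\ref{A3}. Let $w=(\beta^2+\beta')/2$ and $\bar w=\|w\|_\infty$. By the formulas of Girsanov and It\^o, the law of $Y$ on $[0,t]$ started at $x$ has density
\begin{equation}\label{eq:FK}
\exp\Big(U(Y_t)-U(x)-\int_0^tw(Y_s)\,ds\Big)
\end{equation}
with respect to Wiener measure. Let $\tau_z$ be the hitting time of $z$. For $v>0$ there is a positive increasing solution $\psi_v$ of $\cL\psi_v=\frac{v^2}2\psi_v$ such that $\E_y[e^{-v^2\tau_z/2}]=\psi_v(y)/\psi_v(z)$ for $y<z$ \cite[Part I, Chapter II]{BS}. Put $q_v=\psi_v'/\psi_v$.

\begin{lemma}\label{l:q}
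We have $\max(0,v-\bar\beta)\le q_v\le v+2\bar\beta$. For each $v_1>0$ there is an increasing $1$-Lipschitz bijection $\mathsf v:[0,\infty)\to[v_1,\infty)$ such that $\mathsf v(r)/r\to1$ as $r\to\infty$ and
\[
\|q_{\mathsf v(r)}-q_{\mathsf v(r')}\|_\infty\le|r-r'|.
\]
\end{lemma}

\begin{lemma}\label{l:wells}
We have $\lbot\le\bar\beta^2/2$. For each $\lambda>\lbot$ there are $\ell>0$ and open intervals $J$ of length $\ell$, arbitrarily far from the origin, on which the principal Dirichlet eigenvalue $\lambda_J$ of $-\cL$ is at most $\lambda$. If $\beta$ has limits $\beta_\pm$, then $\lbot=\frac12\min(\beta_-^2,\beta_+^2)$, and on one of the two half-lines all sufficiently remote intervals of length $\ell$ have this property.
\end{lemma}

\section{Proof of main results}\label{a:main}

\subsection{Proof of Theorem \ref{th:BM}}

By symmetry we take $x'=x-D$. Our notation will also cover time-reversed Brownian motion, which is needed for Theorem \ref{th:fixed}. Let $\phi_t$ be the centred Gaussian density with variance $t$, and let $\nu$ be Lebesgue measure or a probability. With $y_0=x$, set
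\begin{equation}\label{eq:nu}
\P_x(dy_1\cdots dy_m)=\frac1{\cN(x)}\prod_{l=1}^m\phi_{s_l-s_{l-1}}(y_l-y_{l-1})\,dy_1\cdots dy_{m-1}\,\nu(dy_m),
\end{equation}
where $\cN(x)=\int\phi_{s_m}(y-x)\nu(dy)$. Theorem \ref{th:BM} is the Lebesgue case, in which $\cN=1$.

Let $M_l=(Y_l-x)/s_l$ for $1\le l\le m$, $M_{m+1}=0$, and $\xi_l=M_{l-1}-M_l$. In the Lebesgue case, time inversion shows that $\xi_2,\dots,\xi_{m+1}$ are independent centred Gaussian variables with variances $\delta_l$. Changing $\nu$ changes only the law of $\xi_{m+1}=M_m$. Since $M_k=\sum_{l>k}\xi_l$, for $k\le m$ the variable
\[
\cE_k(d)=\exp\sum_{l=2}^k\frac{d_l\xi_l-d_l^2/2}{\delta_l}
\]
has mean one under $\P_x$ and is independent of $(Y_k,\dots,Y_m)$. In the Lebesgue case $\cE_{m+1}(d)$ also has mean one. For $1\le k\le m$, the law of $(Y_k,\dots,Y_m)$ under $\P_x$ has density
\begin{equation}\label{eq:rho}
\rho_k=\frac{\cN(x')}{\cN(x)}\exp\Big(DM_k+\frac{D^2}{2s_k}\Big)=\frac{\cN(x')}{\cN(x)}\exp\sum_{l=k+1}^{m+1}\Big(D\xi_l+\frac{D^2\delta_l}2\Big)
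\end{equation}
with respect to its law under $\P_{x'}$. This density is a function of $Y_k$.

\medskip\noindent\textbf{Step 1: upper bound.}
Fix $V_1,\dots,V_m$. Let $d\Q=e^{S_m}d\P_x/u(x)$ and $d_l=\E_\Q[\xi_l]$. For $k\le m$,
\[
u(x')\ge\E_{x'}[e^{S_m-S_k}]=\E_x\big[e^{S_m-S_k}\rho_k^{-1}\cE_k(d)\big]\ge u(x)\,e^{-A_k}\,\E_\Q\big[\rho_k^{-1}\cE_k(d)\big].
\]
As $\E_\Q[\log\cE_k(d)]=E_k(d)$, Jensen's inequality gives
\begin{equation}\label{eq:upk}
\log\frac{u(x)}{u(x')}\le F_k(d)+\log\frac{\cN(x')}{\cN(x)},\qquad 1\le k\le m.
\end{equation}
In the Lebesgue case we have in the same way $u(x')\ge1=\E_x[\cE_{m+1}(d)]\ge u(x)e^{-F_{m+1}(d)}$. Lemma \ref{l:minimax} then yields $\Lambda(x,x')\le\cB$.

\medskip\noindent\textbf{Step 2: lower bound.}
Since $\Lambda\ge0$, we may assume $\cB>49$. Let $d$ attain the maximum in Lemma \ref{l:minimax}. Put $\eta=\sqrt{8/\cB}$, $\vartheta=1-\eta$, and $d\tilde\P=\cE_{m+1}(\vartheta d)\,d\P_x$. Under $\tilde\P$, the variables $\zeta_l=\xi_l-\vartheta d_l$ are independent centred Gaussians with variances $\delta_l$.

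Take $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$. By the Markov property, $L_k=\cE_k(\vartheta d)\,r_k(Y_k)$, where $r_k(Y_k)$ is the $\P_x$-conditional expectation of $\cE_{m+1}(\vartheta d)/\cE_k(\vartheta d)$ given $Y_k$. Let $h_k=r_k\rho_k$. Then $\E_{x'}[h_k(Y_k)]=1$ and $L_k/h_k(Y_k)=\cE_k(\vartheta d)/\rho_k$.

We apply the maximal inequality for nonnegative martingales to two exponential martingales, one running forward in $k$ and one backward. With probability at least $1-2e^{-2}>0.7$, for all $k$,
\[
\sum_{l=2}^k\frac{d_l\zeta_l}{\delta_l}\le\eta E_k(d)+\frac2\eta,\qquad -D\sum_{l>k}\zeta_l\le\eta\sum_{l>k}\frac{D^2\delta_l}2+\frac2\eta .
\]
On this event, using $\vartheta^2+\vartheta\eta=\vartheta$ and setting $\rho_{m+1}=1$, we get for $1\le k\le m+1$
\begin{equation}\label{eq:lowk}
\log\frac{\cE_k(\vartheta d)}{\rho_k}\le\vartheta\big(A_k-F_k(d)\big)+\frac4\eta\le\vartheta(A_k-\cB)+\frac4\eta .
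\end{equation}
Moreover $4\log(1+A)\le4\sqrt A\le\eta A+4/\eta$ for $A\ge0$. So \eqref{eq:cond} holds with $\Lambda_0=\vartheta\cB-8/\eta$; its last condition is the case $k=m+1$. Proposition \ref{p:construction} gives
\[
\Lambda(x,x')\ge\cB-2\sqrt{8\cB}-4\ge\cB-7\sqrt{\cB}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:fixed}}

Write $A=\aeff$. The constants $C$ have the dependence stated in the theorem. By Lemma \ref{l:reduction}, it suffices to prove $|\Lambda_j^\pm-\cB_j^\pm|\le C(1+\sqrt A)$. On a time interval of length at most $T$, the law of $Y$ has density $e^\Gamma$ with respect to Wiener measure with the same initial law, where $\Gamma=\int\beta(Y)\,dY-\frac12\int\beta(Y)^2ds$.

\medskip\noindent\textbf{Step 1: the future.}
Under Wiener measure, $\log\E[e^{r\Gamma}]\le(r^2+|r|)\bar\beta^2T/2$. By Lemma \ref{l:change}, removing the drift changes $\log u(x)$ by at most $C(1+\sqrt A)$, uniformly in $x$ and $V$. We conclude by Theorem \ref{th:BM}, since $\cB_j^+\le A$ and $\cB$ is monotone in the distance.

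\medskip\noindent\textbf{Step 2: removing the drift in the past.}
Let $t=t_{j-1}\in[t_*,T]$ and let $\nu$ be the law of $Y_0$. Consider Wiener measure with initial law $\nu$, conditioned on $Y_t=x$. The backward chain then has the law \eqref{eq:nu}, with $s_m=t$. For $x\in H(I)$ we have $1/C\le\cN(x)\le C$. As the initial point has law $\phi_t(y-x)\nu(dy)/\cN(x)$, it follows that
\begin{equation}\label{eq:Y0}
\E\big[e^{(Y_{t_0}-x)^2/(4T)}\,\big|\,Y_t=x\big]\le C .
\end{equation}
Write $Y_s=Y_{t_0}+s(x-Y_{t_0})/t+\fb_s$, with $\fb$ an independent bridge. For almost every $x$,
\[
|\Gamma|\le\Big|\int_0^t\beta(Y)\,d\fb\Big|+\bar\beta\,|x-Y_{t_0}|+\bar\beta^2T/2 .
\]
By \eqref{eq:Y0} and Lemma \ref{l:bridge}, Lemma \ref{l:change} applies to the conditional law with $K\le C$.

Let $S$ be a fixed function of $(Y_{t_0},\dots,Y_{t_{j-2}})$ with values in $[0,A]$. We have shown that the values of $\log\E[e^S\mid Y_t=x]$ with and without drift differ by at most $C(1+\sqrt A)$, for almost every $x\in H(I)$. Both are continuous in $x$, so the bound holds on all of $H(I)$. For each fixed $x$, the sum $S_m$ of \eqref{eq:Lambda} is such a function. Hence we may replace the backward chain by \eqref{eq:nu}.

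\medskip\noindent\textbf{Step 3: the reversed Brownian chain.}
Let $x,x'\in H(I)$ be distinct. In this step $D$ stands for $|x-x'|$, and by reflection $x'=x-D$. For $d\in\R^m$ put $d^0=(d_2,\dots,d_m,0)$. Then $F_k(d)=F_k(d^0)+Dd_{m+1}$ for $k\le m$.

For the upper bound, take $\Q$ and $d$ as in Step 1 of the previous proof. From $u(x')\ge1=\E_x[\cE_m(d)]$ we obtain $\log(u(x)/u(x'))\le F_{m+1}(d^0)$. Combining this with \eqref{eq:upk} and Lemma \ref{l:minimax},
\[
\log\frac{u(x)}{u(x')}\le\cB+D|d_{m+1}|+C .
\]
By \eqref{eq:tilt} and \eqref{eq:Y0}, $|d_{m+1}|\le C(1+\sqrt A)$.

For the lower bound we may assume $\cB>49$. Let $d$ be a maximizer in Lemma \ref{l:minimax}. Since $F_{m+1}(d)\ge0$, we have $d_{m+1}^2\le2A/t$. Hence $F_k(d^0)\ge\cB-C\sqrt A$ for all $k\le m+1$. We repeat Step 2 of the previous proof with $d^0$ in place of $d$. Thus $d\tilde\P=\cE_m(\vartheta d)\,d\P_x$, and the law of $\xi_{m+1}$ is unchanged. The second maximal inequality is applied to the sums over $k<l\le m$. The remaining random term of $\log\rho_k$, together with the normalization, is $D\xi_{m+1}+\log(\cN(x')/\cN(x))$. By \eqref{eq:Y0}, it exceeds $-C$ with probability at least $0.8$. So, with probability at least $1/2$, the outer inequality in \eqref{eq:lowk} holds with an extra term $C(1+\sqrt A)$. Proposition \ref{p:construction} gives $\Lambda(x,x')\ge\cB-7\sqrt\cB-C(1+\sqrt A)$.

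Taking the supremum over $x,x'\in H(I)$ completes the proof. \qed

\subsection{Proof of Corollary \ref{c:equal}}

Let $r=(D/m)\sqrt{2/(\alpha\Delta)}$. For a nonincreasing $G:(0,\infty)\to(0,1]$, define
\[
\mathcal J(G)=\int_0^1G(z)\,dz+\frac{r^2}4\int_0^\infty\Big(\frac1{G(z)}-1\Big)\frac{dz}{z^2}.
\]
The objective in \eqref{eq:B} is $m\alpha\mathcal J(G)$, where $G=G_l$ on $((l-1)/m,l/m]$ and $G=G_{m+1}$ on $(1,\infty)$.

Suppose that $r\le1$. Let $G^*$ equal $1$ on $[0,r/2]$, $r/(2z)$ on $[r/2,1/2]$, and $r$ afterwards. Direct integration gives $\mathcal J(G^*)=\Phi(r)$. We claim that $G^*$ minimizes $\mathcal J$. On $(0,1/2]$ it minimizes the integrand pointwise. On $(1/2,\infty)$ we use $1/G\ge2/r-G/r^2$. This bounds the contribution of $G$ minus that of $G^*$ from below by
\[
\int_{1/2}^1G(z)\,dz-\int_{1/2}^\infty\frac{G(z)}{4z^2}\,dz=\int_{1/2}^1\Big[G(z)-G\Big(\frac1{4(1-z)}\Big)\Big]dz .
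\]
The last integral is nonnegative because $4z(1-z)\le1$. Thus $\cB\ge m\alpha\Phi(r)$.

Conversely, choose $G_l=G^*((l-1)/m)$. Compared with $G^*$, this raises the first integral in $\mathcal J$ by at most $1/m$ and does not raise the second. This proves (i) for $r\le1$. For $r>1$, monotonicity in $D$ gives $\cB=m\alpha$.

For (ii), apply (i) with $\Delta=T/n$ and $m\Delta\in[t_*,T]$. Then $m\alpha r=D\sqrt{2n\alpha/T}$ and $\log(1/r)=\frac12\log(n\alpha)+O(1)$. Hence $\cB_j^\pm=\frac12D\sqrt{2n\alpha/T}\log(n\alpha)+O(\sqrt{n\alpha})$, and Theorem \ref{th:fixed} concludes. \qed

\subsection{Proof of Theorem \ref{th:ergodic}}

Put $\kappa=\alpha/\Delta$ and $c=\sqrt{2\kappa}$. Let $\Lambda_m$ be the supremum of $\Lambda(x,x')$ over $H(I)^2$ for the forward chain with $m$ steps. It is nondecreasing in $m$. The stationary process is reversible, so Lemma \ref{l:reduction} gives $\varepsilon_j(I)=\Lambda_{j-1}+\alpha+\Lambda_{n-j}$. Therefore
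\[
2\Lambda_{\lfloor(n-1)/2\rfloor}\le\bar\varepsilon_n-\alpha\le2\Lambda_n .
\]
The statements about the value of $\lbot$ are in Lemma \ref{l:wells}. The others follow from the three estimates on $\Lambda_m$ below. Constants do not depend on $m$, on $V$, or on $x,x'\in H(I)$.

\subsubsection{Below the threshold}

We prove that $\Lambda_m\le C\alpha$ for $\alpha\le\alpha_0<\Delta\lbot$. Let $P=e^{\Delta\cL}$, and take norms in $L^p(\pi)$. Choose $\alpha_0/\Delta<\lambda<\lambda'<\lbot$. The spectral subspace of $-\cL$ for $[0,\lambda']$ has a finite orthonormal basis $(e_i)$. Thus $\|Pf\|_2\le e^{-\lambda'\Delta}\|f\|_2+\sum_i|\langle f,e_i\rangle|$. Truncating the $e_i$ at a large height gives
\[
\|Pf\|_2\le e^{-\lambda\Delta}\|f\|_2+C\|f\|_1 .
\]
We have $u_m=1$ and $Pu_{l+1}\le u_l\le e^\alpha Pu_{l+1}$. In particular $\|u_{l+1}\|_1\le\|u_l\|_1$, so
\[
\frac{\|u_l\|_2}{\|u_l\|_1}\le e^{\alpha_0-\lambda\Delta}\,\frac{\|u_{l+1}\|_2}{\|u_{l+1}\|_1}+C .
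\]
By backward induction, $\|u_l\|_2\le C\|u_l\|_1\le C\pi(u_1)$ for $l\ge1$.

Let $g_l=u_l-Pu_{l+1}$. Then $0\le g_l\le\alpha u_l$ and $u_1=1+\sum_{l=1}^{m-1}P^{l-1}g_l$. Since $\lbot>0$, the simple eigenvalue $0$ is isolated, and $P$ is a strict contraction on centred functions. Hence $\|u_1-\pi(u_1)\|_2\le C\alpha\,\pi(u_1)$.

Let $k_x$ be the density of $p_\Delta(x,y)dy$ with respect to $\pi$. By \eqref{eq:FK}, $k_x(y)$ is comparable to $\phi_\Delta(y-x)e^{-U(x)-U(y)}$. So $\|k_x\|_2\le C$ on $H(I)$, and $\underline k:=\inf_{x\in H(I)}k_x$ is positive everywhere. The first fact gives $|Pu_1(x)-Pu_1(x')|\le C\alpha\,\pi(u_1)$. The second gives, for a small enough constant $\eta>0$,
\[
Pu_1(x')\ge\eta\big(\pi(u_1)-\|u_1\|_2\,\pi(\underline k<\eta)^{1/2}\big)\ge\tfrac\eta2\,\pi(u_1).
\]
Thus $u(x)/u(x')\le e^\alpha Pu_1(x)/Pu_1(x')\le e^\alpha(1+C\alpha)$, with $C$ independent of $\alpha\le\alpha_0$.

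\subsubsection{The logarithmic upper bound}

We prove that $\limsup_m\Lambda_m/\log m\le Dc$ for every $\alpha>0$. Fix $V$, and let $d\Q=e^{S_m}d\P_x/u(x)$ on continuous paths. Define $M_l=(Y_{t_l}-x)/t_l$, $\xi_l$ and $\cE_k$ as in the proof of Theorem \ref{th:BM}. The argument for \eqref{eq:upk} with $k=1$, combined with \eqref{eq:FK}, gives
\begin{equation}\label{eq:M1}
\log\frac{u(x)}{u(x')}\le\alpha+\E_\Q\Big[\log\frac{p_\Delta(x,Y_\Delta)}{p_\Delta(x',Y_\Delta)}\Big]\le D\,\E_\Q|M_1|+C .
\end{equation}
At the other end, $|M_m|\le\bar\beta+|W_{t_m}|/t_m$ and $\Q\le e^{\kappa t_m}\P_x$. So $\E_\Q[M_m^2]\le C$ by \eqref{eq:tilt}. We propagate this bound from $M_m$ to $M_1$.

\medskip\noindent\textbf{Step 1: the drift is negligible on fast bridges.}
Let $\W_{k,y}$ be the law of the Brownian bridge from $x$ to $y$ on $[0,t_k]$, and let $\mathcal I_k=\int_0^{t_k}w(Y_s)ds$. Under $\Q$, given the path after $t_k$ with $Y_{t_k}=y$, the path on $[0,t_k]$ has the law $d\Q_{k,y}\propto e^{S_k-\mathcal I_k}d\W_{k,y}$. Jensen's inequality for the normalizing constant gives
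\begin{equation}\label{eq:dens}
\log\frac{d\Q_{k,y}}{d\W_{k,y}}\le\kappa t_k-\mathcal I_k+\W_{k,y}[\mathcal I_k]\le(\kappa+2\bar w)t_k .
\end{equation}

Let $v=(y-x)/t_k\ne0$, and write $Y_s=x+vs+\fb_s$. The equation $\frac12g'+vg=w$ has a Lipschitz solution with $|g|\le\bar w/|v|$. For $v>0$ it is $g(z)=2\int_{-\infty}^ze^{-2v(z-r)}w(r)dr$, and the case $v<0$ is symmetric. It\^o's formula for a primitive of $g$ yields
\[
\mathcal I_k=\int_x^yg(z)\,dz-\int_0^{t_k}g(Y_s)\,d\fb_s .
\]
By Lemma \ref{l:bridge}, \eqref{eq:tilt}, \eqref{eq:dens} and $t_k\ge\Delta$, the stochastic integral has absolute mean at most $Ct_k/|v|$ under both $\W_{k,y}$ and $\Q_{k,y}$. We insert this in \eqref{eq:dens}, using its last bound when $|v|\le1$. For all $y$, the relative entropy satisfies
\begin{equation}\label{eq:ent}
\mathrm{KL}(\Q_{k,y}\,\|\,\W_{k,y})\le t_k\Big(\kappa+\frac C{1+|v|}\Big).
\end{equation}

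\medskip\noindent\textbf{Step 2: one block of scales.}
Fix an integer $R\ge2$ and indices $1\le k_0\le k_1\le\min(Rk_0,m)$. Write $\E'$ for the $\Q$-expectation given $Y_{t_{k_1}}$. Let $k_0\le k\le k_1$. Under the Brownian bridge, $M_k-M_{k_1}$ is centred Gaussian with variance at most $1/t_{k_0}$. So \eqref{eq:tilt} and \eqref{eq:dens} give
\begin{equation}\label{eq:var}
\E'[(M_k-M_{k_1})^2]\le CR .
\end{equation}

Put $d_l=\E'[\xi_l]$. The variable $\cE_k(d)$ has mean one under every $\W_{k,y}$. Hence $\Q_{k,y}[\log\cE_k(d)]$ is at most the entropy in \eqref{eq:ent}. We average over $y=Y_{t_k}$, and use \eqref{eq:var} together with $1+|M_{k_1}|\le(1+|M_k|)(1+|M_k-M_{k_1}|)$. This gives
\[
E_k(d)\le\kappa't_k\quad(k_0\le k\le k_1),\qquad\text{where }\kappa'=\kappa+\frac{C\sqrt R}{1+|M_{k_1}|}.
\]
Here $1/\delta_l=\Delta l(l-1)$, so the inequality reads $\sum_{l=2}^kl(l-1)d_l^2\le2\kappa'k$. Summation by parts gives $\sum_{k_0<l\le k_1}(l-1)d_l^2\le2\kappa'(1+\log R)$. Also $\sum_{k_0<l\le k_1}(l-1)^{-1}\le1+\log R$. By the Cauchy--Schwarz inequality,
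\[
|\E'[M_{k_0}]-M_{k_1}|\le\sum_{k_0<l\le k_1}|d_l|\le\sqrt{2\kappa'}\,(1+\log R).
\]
Let $\mu=c(1+\log R)$. Since $\sqrt{2\kappa'}\le c+(\kappa'-\kappa)/c$, the last display and \eqref{eq:var} give $\E'[M_{k_0}^2]\le M_{k_1}^2+2\mu|M_{k_1}|+C_R$. With norms in $L^2(\Q)$,
\[
\|M_{k_0}\|^2\le(\|M_{k_1}\|+\mu)^2+C_R .
\]

\medskip\noindent\textbf{Step 3: iteration.}
Use the indices $\min(R^i,m)$, which form $i_*=\lceil\log m/\log R\rceil$ blocks. By induction, $\|M_1\|\le\|M_m\|+i_*\mu+\sqrt{i_*C_R}$. Then \eqref{eq:M1} gives $\limsup_m\Lambda_m/\log m\le Dc(1+\log R)/\log R$. It remains to let $R\to\infty$.

\subsubsection{Above the threshold}

Assume $\kappa>\lbot$, and fix $c_0>0$ with $\lbot<c_0^2/2<\kappa$. We prove that $\limsup_m\Lambda_m/\log m\ge Dc_0$, and that the same holds for the lower limit in case (iii). Letting $c_0\uparrow c$ will finish the proof. We apply Proposition \ref{p:construction} to a path that starts fast, slows down, and is held in a remote interval if it reaches it.

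\medskip\noindent\textbf{Step 1: the change of measure.}
Choose $v_1>0$ with $(c_0^2-v_1^2)/2>\lbot$. By Lemma \ref{l:wells}, after a reflection if necessary, there are intervals $J$ of fixed length $\ell$ tending to $+\infty$ with
\begin{equation}\label{eq:J}
\lambda_J+v_1^2/2\le c_0^2/2 .
\end{equation}
Let $f>0$ be the principal Dirichlet eigenfunction on $J$, and let $z\in J$ maximize $f/\psi_{v_1}$. Write $H(I)=[x',x]$. Below, $z\to\infty$ and constants do not depend on $J$.

Let $T_1=\epsilon_1z$ and $m=\lceil C_1z\rceil$. The small constant $\epsilon_1$ and the large constant $C_1$ are fixed below, with $t_m>2T_1$. With $\mathsf v$ from Lemma \ref{l:q}, put
\[
r(s)=c_0\log_+(T_1/s),\qquad v(s)=\mathsf v(r(s)).
\]
Set $\hat v(t)=\mathsf v\big(t^{-1}\int_0^tr(s)ds\big)$ for $t\le2T_1$, and $\hat v(t)=v_1$ for $t>2T_1$. If $s$ is uniform on $[0,t]$, then $\log(T_1/s)$ has variance one, and taking the positive part does not increase the variance. Also $\int_0^\infty r^2=2c_0^2T_1$. By Lemma \ref{l:q},
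\begin{equation}\label{eq:BMO}
\int_0^t\|q_{v(s)}-q_{\hat v(t)}\|_\infty^2\,ds\le c_0^2\min(t,2T_1).
\end{equation}

For $t\le\tau_z$, let $L(t)$ be the stochastic exponential of $\int_0^tq_{v(s)}(Y_s)\,dW_s$. For $t>\tau_z$, let
\[
L(t)=L(\tau_z)\,e^{\lambda_J(t-\tau_z)}\frac{f(Y_t)}{f(z)}\,\mathbf 1\{Y_s\in J\text{ for }\tau_z\le s\le t\}.
\]
Novikov's criterion and the strong Markov property show that $L$ is a $\P_x$-martingale. Set $d\tilde\P=L(t_m)\,d\P_x$, so that $L_l=L(t_l)$ in the continuous-time filtration. Under $\tilde\P$ we have $Y\le z+\ell$ on $[0,t_m]$. Up to $\tau_z$, the process $\tilde W=W-\int q_{v(s)}(Y_s)ds$ is a Brownian motion.

Since $v(s)\le v_1+r(s)$, for $t\le\min(\tau_z,2T_1)$ we have $Y_t\le x+\tilde W_t+(2v_1+c_0+6\bar\beta)T_1$. Choose $\epsilon_1$ so that the last term is $z/2$. Then $\tilde\P(\tau_z>2T_1)\to1$.

\medskip\noindent\textbf{Step 2: the likelihood bounds.}
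The process $\cM_t^v=e^{-v^2t/2}\psi_v(Y_t)/\psi_v(x)$ is the stochastic exponential of $\int q_v(Y)dW$. Write $\hat v_l=\hat v(t_l)$ and define
\[
h_l(y)=e^{-\hat v_l^2t_l/2}\,\frac{\psi_{\hat v_l}(y)}{\psi_{\hat v_l}(x')},\qquad N_l=\int_0^{t_l\wedge\tau_z}(q_{v(s)}-q_{\hat v_l})(Y_s)\,d\tilde W_s .
\]
Then $\E_{x'}[h_l(Y_{t_l})]=1$. By Lemma \ref{l:q},
\begin{equation}\label{eq:h}
h_l(Y_{t_l})\ge\cM_{t_l}^{\hat v_l}\,e^{D(\hat v_l-\bar\beta)}.
\end{equation}
At time $t_l\wedge\tau_z$, the logarithm of $L/\cM^{\hat v_l}$ equals $N_l$ plus half its bracket, and the bracket is bounded by \eqref{eq:BMO}. By the choice of $z$, the ratio $L/\cM^{v_1}$ grows between $\tau_z$ and $t$ by a factor at most $\exp((\lambda_J+v_1^2/2)(t-\tau_z))$. Using \eqref{eq:J}, on $\{\tau_z>2T_1\}$ we obtain
\[
\log\big(L_l/\cM_{t_l}^{\hat v_l}\big)\le N_l+c_0^2t_l/2,\qquad 1\le l\le m .
\]

Let $\gamma=(\kappa-c_0^2/2)/3>0$. By \eqref{eq:BMO} and the exponential martingale inequality,
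\[
\tilde\P(N_l>\gamma t_l+C)\le\exp\Big(-\frac{\gamma^2t_l}{2c_0^2}-\frac{\gamma C}{c_0^2}\Big).
\]
The sum over $l$ is at most $1/4$ for $C$ large. Recall that $A_l=\kappa t_l$. For large $z$, with $\tilde\P$-probability at least $1/2$,
\begin{equation}\label{eq:good}
\log\big(L_l/\cM_{t_l}^{\hat v_l}\big)\le A_l-2\gamma t_l+C\qquad\text{for all }1\le l\le m .
\end{equation}

\medskip\noindent\textbf{Step 3: conclusion.}
We have $4\log(1+A_l)\le\gamma t_l+C$. By \eqref{eq:h} and \eqref{eq:good}, the first part of \eqref{eq:cond} holds whenever
\[
\Lambda_0\le\min_l(\gamma t_l+D\hat v_l)-C .
\]
If $t_l>\log^2z$, then $\gamma t_l$ exceeds $Dc_0\log z$ for large $z$. If $t_l\le\log^2z$, then $\hat v_l\ge\mathsf v(r(\log^2z))=(1-o(1))c_0\log z$. So we may take $\Lambda_0=(1-o(1))Dc_0\log z$.

For the last part of \eqref{eq:cond}, note that $\hat v_m=v_1$ and $Y_{t_m}\le z+\ell$. Hence $\log\cM_{t_m}^{v_1}\le(v_1+2\bar\beta)(z+\ell-x)$. For $C_1$ large enough, \eqref{eq:good} gives $\log L_m\le A_m-z\le A_m-\Lambda_0$.

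Proposition \ref{p:construction} now yields $\Lambda_m\ge(1-o(1))Dc_0\log m$ along $m=\lceil C_1z\rceil$. In case (iii), Lemma \ref{l:wells} shows that these values of $m$ have bounded gaps. Since $\Lambda_m$ is nondecreasing, the bound then holds for all large $m$. \qed

\section{Proof of preliminary results}\label{a:prelim}

\subsection{Proof of Proposition \ref{p:construction}}

Let $\bar a_l=\min(a_l,1)$, with partial sums $\bar A_l\le A_l$. Since $1+\bar A_{l+1}\le2(1+\bar A_l)$,
\begin{equation}\label{eq:sum2}
\sum_{l=1}^{m-1}\frac{\bar a_{l+1}}{(1+A_l)^2}\le2\sum_{l=1}^{m-1}\Big(\frac1{1+\bar A_l}-\frac1{1+\bar A_{l+1}}\Big)\le2 .
\end{equation}
Put $\eta_l=\frac18(1+A_l)^{-2}$. We take $V_{l+1}(y,y')=a_{l+1}\mathbf 1_{\Xi_l}(y)$, for sets $\Xi_l$ built by induction from $\Xi_0=\{x\}$.

Suppose that $\Xi_0,\dots,\Xi_{l-1}$ are chosen, with $1\le l<m$, so that $S_l$ is defined. Let $\Omega_l\in\mathcal F_l$ be the event that $S_l>A_l-1$ and that the $l$-th inequality in \eqref{eq:cond} holds. Let $g_l$ be the density of $\tilde\P(\Omega_l,Y_l\in dy)$ with respect to $\P_{x'}(Y_l\in dy)$. Set $\Xi_l=\{g_l>\eta_lh_l\}$. Then
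\[
\tilde\P(\Omega_l,\ Y_l\notin\Xi_l)\le\eta_l .
\]

We first bound $u(x)$ from below. Under $\tilde\P$ we have $S_1=A_1$. Suppose that \eqref{eq:cond} holds and $S_m\le A_m-1$. Let $k+1$ be the first index with $A_{k+1}-S_{k+1}\ge1$. Then $\Omega_1,\dots,\Omega_k$ all occur, and therefore
\[
\sum_{l=1}^{m-1}\bar a_{l+1}\mathbf 1\{\Omega_l,\ Y_l\notin\Xi_l\}\ge1 .
\]
By Markov's inequality and \eqref{eq:sum2}, this has $\tilde\P$-probability at most $1/4$. So the event $\{S_m>A_m-1,\ L_m\le e^{A_m-\Lambda_0}\}$ has $\tilde\P$-probability at least $1/4$. On it, $e^{S_m}\ge e^{\Lambda_0-1}L_m$. Hence
\begin{equation}\label{eq:u1}
u(x)\ge\tfrac14e^{\Lambda_0-1}.
\end{equation}
Next, on $\Omega_l$ we have $e^{S_l}\ge e^{\Lambda_0-1}(1+A_l)^4L_l/h_l(Y_l)$. By the Markov property and the definitions of $g_l$ and $\Xi_l$,
\begin{align}
u(x)=\E_x[e^{S_l}u_l(Y_l)]&\ge e^{\Lambda_0-1}(1+A_l)^4\,\E_{x'}\big[(u_lg_l/h_l)(Y_l)\big]\notag\\
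&\ge\tfrac18e^{\Lambda_0-1}(1+A_l)^2\,\E_{x'}\big[(u_l\mathbf 1_{\Xi_l})(Y_l)\big].\label{eq:u2}
\end{align}

Finally we use the telescoping identity $e^{S_m}=1+\sum_{l=0}^{m-1}(1-e^{-V_{l+1}})e^{S_m-S_l}$. The term $l=0$ vanishes under $\P_{x'}$, and $1-e^{-V_{l+1}}\le\bar a_{l+1}\mathbf 1_{\Xi_l}(Y_l)$. By \eqref{eq:sum2}, \eqref{eq:u1} and \eqref{eq:u2},
\[
u(x')\le1+\sum_{l=1}^{m-1}\bar a_{l+1}\E_{x'}\big[(u_l\mathbf 1_{\Xi_l})(Y_l)\big]\le(4+16)\,e^{1-\Lambda_0}u(x).
\]
The result follows from $20e<e^4$. \qed

\subsection{Proof of Lemma \ref{l:minimax}}

Let $(\omega_k)_{k\le m+1}$ be a probability vector and $G_l=\sum_{k\ge l}\omega_k$. Then
\[
\sum_k\omega_kF_k(d)=\sum_{l=1}^ma_lG_l+\sum_{l=2}^{m+1}\Big[-\frac{G_ld_l^2}{2\delta_l}+(1-G_l)\Big(Dd_l+\frac{D^2\delta_l}2\Big)\Big].
\]
If $G_l>0$, the $l$-th bracket is maximal at $d_l=D\delta_l(1-G_l)/G_l$, with value $\frac12D^2\delta_l(1/G_l-1)$. If $G_l=0$, it is unbounded above. Thus $\cB=\inf_\omega\sup_d\sum_k\omega_kF_k(d)$. The sum is continuous, concave in $d$, and linear in $\omega$, which ranges over a compact convex set. The minimax theorem \cite{Sion} allows us to exchange the infimum and the supremum. The supremum of $\min_kF_k$ is attained because $F_{m+1}(d)\to-\infty$ as $|d|\to\infty$. \qed

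\subsection{Proof of Lemma \ref{l:change}}

Let $d\Q=e^Sd\P/\E[e^S]$, so that $\Q\le e^A\P$. The difference to be bounded equals $\log\E_\Q[e^\Gamma]-\log\E[e^\Gamma]$. With $r=1+\sqrt A$,
\[
\log\E_\Q[e^{\pm\Gamma}]\le r^{-1}\log\E_\Q[e^{\pm r\Gamma}]\le r^{-1}\big(A+K(1+r^2)\big)\le(1+2K)r .
\]
Since $\E_\Q[e^\Gamma]\,\E_\Q[e^{-\Gamma}]\ge1$, this bounds $|\log\E_\Q[e^\Gamma]|$. In the same way, $|\log\E[e^\Gamma]|\le2K$. \qed

\subsection{Proof of Lemma \ref{l:bridge}}

Write $d\fb_s=dW_s-\fb_s\,ds/(t-s)$, with $W$ a Brownian motion. For $p\ge2$, the exponential martingale inequality gives $\|\int_0^t\varphi\,dW\|_p\le C\sqrt{pt}$. The variable $\fb_s/(t-s)$ is centred Gaussian with variance at most $1/(t-s)$. By Minkowski's inequality, $\|\int_0^t|\fb_s|(t-s)^{-1}ds\|_p\le2\sqrt{pt}$. So $\|\int_0^t\varphi\,d\fb\|_p\le C\sqrt{pt}$ with $C$ universal. Expanding the exponential gives the claim. \qed

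\subsection{Proof of Lemma \ref{l:q}}

Started from $y$, the process lies between $y+W_t-\bar\beta t$ and $y+W_t+\bar\beta t$. For Brownian motion with constant drift $\mu$, we have $\E_y[e^{-v^2\tau_z/2}]=\exp(-(z-y)(\sqrt{\mu^2+v^2}-\mu))$. Comparing hitting times and letting $z\downarrow y$ gives $|q_v-\sqrt{\bar\beta^2+v^2}|\le\bar\beta$. This implies the first claim.

The function $\lambda\mapsto-\log\E_y[e^{-\lambda\tau_z}]$ is concave and nondecreasing. Dividing by $z-y$ and letting $z\downarrow y$, the same is true of $q_v(y)$ as a function of $\lambda=v^2/2$. In particular, $v\mapsto q_v(y)$ is locally Lipschitz. We bound the derivative in $\lambda$ by the slope of the chord between $(1-\epsilon)v$ and $v$. For $0<\epsilon<1$ and almost every $v$,
\[
0\le\partial_vq_v(y)\le v\,\frac{q_v(y)-q_{(1-\epsilon)v}(y)}{v^2\epsilon(1-\epsilon/2)}\le\frac{1+3\bar\beta/(\epsilon v)}{1-\epsilon/2}.
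\]
Let $\Theta(v)$ be the infimum of the right-hand side over $\epsilon$. It is finite, nonincreasing, at least $1$, and tends to $1$ at infinity. The inverse $\mathsf v$ of $v\mapsto\int_{v_1}^v\Theta$ has the required properties. \qed

\subsection{Proof of Lemma \ref{l:wells}}

Multiplication by $e^U$ turns $-\cL$ into the Schr\"odinger operator $-\frac12\partial^2+w$ on $L^2(dy)$. Its quadratic form is
\[
\mathcal D(f)=\int\big(\tfrac12f'^2+wf^2\big)=\tfrac12\int(f'-\beta f)^2 .
\]
As $w$ is bounded, Persson's theorem \cite{Persson} states that
\[
\lbot=\sup_{R>0}\ \inf\big\{\mathcal D(f):\ f\in C_c^\infty(\{|y|>R\}),\ \|f\|_2=1\big\}.
\]
Test functions with $\|f'\|_2$ small give $\lbot\le\bar\beta^2/2$.

Let $\epsilon=(\lambda-\lbot)/2$. For $\ell$ large there is $\chi\in C_c^\infty(0,\ell)$ with $\|\chi\|_2=1$ and $\frac12\|\chi'\|_2^2\le\epsilon$. For any $R$, take $f$ as in Persson's formula with $\mathcal D(f)<\lbot+\epsilon$. The functions $f_h=\chi(\cdot-h)f$ satisfy
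\[
\int\|f_h\|_2^2\,dh=1,\qquad\int\mathcal D(f_h)\,dh=\mathcal D(f)+\tfrac12\|\chi'\|_2^2<\lambda .
\]
Hence $\mathcal D(f_h)<\lambda\|f_h\|_2^2$ for some $h$. The interval $J=(h,h+\ell)$ meets $\{|y|>R\}$ and has $\lambda_J\le\lambda$.

Suppose now that $\beta$ has limits. For normalized $f$ supported in $\pm(R,\infty)$, the norm $\|f'-\beta f\|_2$ differs from $(\|f'\|_2^2+\beta_\pm^2)^{1/2}$ by $o(1)$ as $R\to\infty$, uniformly in $f$. Persson's formula then gives the value of $\lbot$. On the side where $\beta_\pm^2$ is smaller, all sufficiently remote translates of $\chi$ satisfy $\mathcal D\le\lambda$. \qed

\end{document}
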